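\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{How nearly equivariant can a high-dimensional regression estimator be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

\citet{LS2017} propose fitting the Lasso with no penalty on a set $G$ of coefficients of interest. They are motivated by the location equivariance that an unpenalised intercept provides, and their estimator has the same property: its error is unaffected by the coefficients in $G$. The error does depend on the remaining coefficients, and they control this dependence through a compatibility condition and a strong orthogonality condition. Equivariance in all $p$ coefficients would make both conditions unnecessary, because the error would be a pivot. But it is impossible once the variable of interest lies in the span of the others, as it typically does when $p>n$.

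In this note, we ask how close to full equivariance one can come. We show that, for every design, one can match the variance of least squares with the least favourable $k$ further variables, while arbitrarily large changes to any $s$ nuisance coefficients move the estimate by at most about
\[
s\sqrt{\frac{8\log(p/k)}{k}}
\]
of that regression's standard errors, for $s\ll k\ll p$. No eigenvalue, compatibility or orthogonality condition is involved, and the constant $8$ cannot be reduced. The same construction determines, with its leading constant when $\log s=o(\log p)$, how far the minimax risk for one coefficient can exceed this least squares variance.

\section{Why stop at the variables of interest?}

Let
\[
Y=\X\beta^0+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I),
\]
where $\X$ is a deterministic $n\times p$ matrix with columns $X_1,\ldots,X_p$. Fix a set $G$ for which $\X_G$ has full column rank, and an index $j\in G$. We call the other $q:=p-|G|$ variables \emph{controls}, and write $\B_s:=\{\beta\in\R^p:\|\beta_{-G}\|_0\le s\}$. For an estimator $F:\R^n\to\R$ of $\beta_j^0$, define the \emph{equivariance defect}
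\[
D_s(F;y):=\sup_{\beta\in\B_s}\bigl|F(y+\X\beta)-F(y)-\beta_j\bigr|,
\qquad \delta_s(F):=\{\E D_s(F;\epsilon)^2\}^{1/2}.
\]
The partially penalised Lasso has $D_0=0$. In general, if $\beta^0\in\B_s$, then the error $F(Y)-\beta_j^0$ lies within $D_s(F;\epsilon)$ of $F(\epsilon)$, whose distribution is free of $\beta^0$. Trading this defect against variance is an analogue of the robustness problem of \citet{Hampel1974}, with multiples of the columns of $\X$ in the role of outliers.

Our benchmark for the variance is
\[
V_k:=\max_{T\subseteq G^c:\,|T|=k}\ \mathrm{dist}\bigl(X_j,\mathrm{span}\{X_i:i\in G\cup T,\ i\ne j\}\bigr)^{-2}.
\]
Thus $\sigma^2V_k$ is the largest variance of the least squares coefficient of $X_j$ among regressions on $\X_G$ and $k$ controls. Under their two conditions, Lockhart and Samworth attain $\sigma^2V_0$. Notice that $V_k$ is finite provided only that $X_j$ lies in none of these spans; the controls may be arbitrarily collinear.

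To construct the estimator, let $P_G$ be the orthogonal projection onto the column space of $\X_G$, let $w$ be the column of $\X_G(\X_G^T\X_G)^{-1}$ indexed by $j$, and put
\[
\Z:=(I-P_G)\X_{-G},\qquad \theta:=\X_{-G}^Tw.
\]
Then $\theta^T$ is a row of the matrix $\mathbf\Theta$ of Lockhart and Samworth, and $w^TY$ has bias $\theta^T\beta^0_{-G}$. For $a\in\R^q$, define
\[
\|a\|_{(d)}:=\sup\{a^Th:\|h\|_0\le d,\ \|\Z h\|_2\le1\}.
\]
Suppose that $V_k<\infty$, and choose positive integers $m,d,r$ with $md\le k$ and $2r\le d$. The case $m=1$, $d=k$ suffices for everything below except Theorem~\ref{Thm:Sharp}(b).

We begin with a linear correction. If $m=1$, set $u:=0$; otherwise, let $u\in\R^n$ minimise
\begin{equation}
\label{Eq:u}
\frac{m}{m-1}\|u\|_2^2+m\|\theta-\Z^Tu\|_{(d)}^2.
\end{equation}
This is a de-biasing step of the kind used by \citet{ZZ2014} and \citet{JM2014}. It leaves the bias $a^T\beta^0_{-G}$, where $a:=\theta-\Z^Tu$. Write $L:=\|a\|_{(d)}$, let $Q_T$ be the orthogonal projection onto the column space of $\Z_T$, and set
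\[
N(y):=\max_{|T|=d}\|Q_Ty\|_2,\qquad
U_t(y):=\sup_{\|b\|_0\le t}\bigl\{a^Tb-LN(y-\Z b)\bigr\}.
\]
So $U_t(y)$ is the largest value that a model with $t$ controls can assign to the remaining bias, after a charge for lack of fit. With $J:=d-2r+1$, our estimator is
\begin{equation}
\label{Eq:F}
\hat F(y):=(w-u)^Ty-\frac1J\sum_{t=r}^{d-r}\frac{U_t(y)-U_t(-y)}{2}.
\end{equation}
It does not involve $\sigma$. The important feature is the average over model sizes. Changing $s$ coefficients alters the size of any model by at most $s$, so only $s$ of the $J$ terms contribute to the defect. Averaging to obtain equivariance is the idea behind the Hunt--Stein theorem \citep[][Chapter~8]{LR2005}. The formula for $U_t$ is the Lipschitz extension of \citet{McShane1934}, and a similar interlacing of nested optimisation problems is used in differential privacy \citep{FDY2022}. The following theorem is proved in the Appendix.

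\begin{thm}
\label{Thm:Main}
Let $\X$ be any design with $V_k<\infty$, and let $0\le s\le r$. Put
\[
B(y):=\frac{N(y)}{J}\sqrt{\frac{V_k-V_0}{m}},\qquad
\gamma:=\frac{s^2d}{mJ^2}\Bigl\{1+\sqrt{2\log(eq/d)}\Bigr\}^2.
\]
\begin{enumerate}
\item[(a)] The function $\hat F$ is $V_k^{1/2}$-Lipschitz, and $\hat F(cy)=c\hat F(y)$ for all $c\in\R$.
\item[(b)] For every $y\in\R^n$ and $\beta\in\B_s$,
\begin{align}
\bigl|\hat F(\X\beta+y)-\hat F(y)-\beta_j\bigr|&\le 2sB(y),\label{Eq:Equi}\\
\bigl|\tfrac12\{\hat F(\X\beta+y)+\hat F(\X\beta-y)\}-\beta_j\bigr|&\le sB(y).\label{Eq:Even}
\end{align}
\item[(c)] We have $\Var\hat F(Y)\le\sigma^2V_k$ and $\delta_s(\hat F)^2\le4s^2\E B(\epsilon)^2\le4\gamma\sigma^2(V_k-V_0)$. Moreover,
\[
\sup_{\beta^0\in\B_s}\E\{\hat F(Y)-\beta_j^0\}^2\le\sigma^2V_0+\sigma^2(V_k-V_0)\Bigl\{\max(1,\gamma)+\sqrt{\gamma/m}\Bigr\}.
\]
\end{enumerate}
\end{thm}

Two consequences for inference follow. First, by~\eqref{Eq:Even}, the error is within $sB(\epsilon)$ of an odd $V_k^{1/2}$-Lipschitz function of $\epsilon$. By Gaussian isoperimetry, such a function has tails no heavier than those of $N(0,\sigma^2V_k)$. Take $m=1$, $d=k$ and $r=s$, and let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. Then the interval
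\begin{equation}
\label{Eq:CI}
\hat F(Y)\pm z_{\alpha/2}\,\sigma V_k^{1/2}
\end{equation}
has asymptotic coverage at least $1-\alpha$, uniformly over designs and over $\B_s$, whenever $s^2\log(eq/k)=o(k)$.

Second, a parametric bootstrap gives simultaneous intervals that are valid in finite samples with $\sigma$ unknown. Let $\hat\sigma_t(y):=\min_{\beta\in\B_t}\|y-\X\beta\|_2$, and suppose that $n>|G|+2s$. For $\beta^0\in\B_s$ we have $\hat\sigma_s(Y)\ge\hat\sigma_{2s}(\epsilon)>0$ almost surely. Making the dependence on $j$ explicit, and assuming that each $V_{k,j}$ is finite, \eqref{Eq:Equi} gives
\[
\max_{j\in G}\frac{|\hat F_j(Y)-\beta_j^0|}{V_{k,j}^{1/2}\,\hat\sigma_s(Y)}
\le\max_{j\in G}\frac{|\hat F_j(\epsilon)|+2sB_j(\epsilon)}{V_{k,j}^{1/2}\,\hat\sigma_{2s}(\epsilon)}.
\]
The right-hand side is unchanged when $\epsilon$ is rescaled, so its quantiles can be simulated from $N_n(0,I)$.

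It remains to see when $V_k$ is small. It is enough that the variable of interest should have some variation of its own.

\begin{cor}
\label{Cor:Overlap}
Let $G=\{1\}$ and $p=p_n>n$. Suppose that $X_1=x+\xi$, where $x\in\R^n$ and $\X_{-G}$ are deterministic and arbitrary, and $\xi$ is independent of $\epsilon$. Assume that the components of $\xi$ are independent, have mean zero and average variance $\tau^2>0$, and satisfy $\E e^{t\xi_i}\le e^{\nu^2t^2/2}$ for all $t$, with $\sigma,\tau,\nu$ fixed. If $s=s_n\ge1$ satisfies
\[
s\log(ep/n)=o(n^{1/2}),
\]
then with $m=1$, $r=s$ and $d=k=\lceil sn^{1/2}\rceil$,
\[
V_k\le\frac{1+o_P(1)}{n\tau^2},\qquad n^{1/2}D_s(\hat F;\epsilon)\stackrel{P}{\to}0,
\]
and~\eqref{Eq:CI} has asymptotic coverage at least $1-\alpha$, uniformly over $\B_s$.
\end{cor}
\begin{proof}
Since $k/n\to0$ and $k^2\ge s^2n$,
\[
\frac{s^2\log(eq/k)}{k}\le\frac{k\log(eq/k)}{n}\le\frac kn\log\frac{ep}{n}+\frac kn\log\frac nk\to0.
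\]
Hence $\gamma\to0$. If $\Pi_T$ projects onto the span of $x$ and the columns of $\X_T$, then
\[
V_k^{-1}\ge\|\xi\|_2^2-\max_{|T|=k}\|\Pi_T\xi\|_2^2.
\]
The first term is $n\tau^2+o_P(n)$. By~\eqref{Eq:Max} in the Appendix, the second has expectation $O\{k\log(eq/k)\}=o(n)$. This proves the first claim, and the others follow by applying Theorem~\ref{Thm:Main} conditionally on $\xi$.
\end{proof}

The corollary covers, for instance, a binary treatment with arbitrary propensities bounded away from $0$ and $1$. For comparison, \citet{JM2014} and \citet{AIW2018} avoid a sparse model for $X_1$, but require a compatibility or restricted eigenvalue condition and $s\log p=o(n^{1/2})$. \citet{GYCF2026} dispense with a treatment model for general function classes. Their remainder is the squared estimation error of the outcome regression, which here is of order $s\log(ep/s)/n$. When $p\ge n^{1+c}$, our sparsity range matches the threshold that \citet{CG2017} found for well-conditioned Gaussian designs. When $p=O(n)$, it extends to $s=o(n^{1/2})$.

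\section{Least favourable designs}

Theorem~\ref{Thm:Main} uses so little about $\X$ that one might expect its constants to be loose. To examine this, define
\begin{align*}
\mathcal D(s,k,q)&:=\sup_{\X}\ \inf_{F:\,\Var F(\epsilon)\le\sigma^2V_k}\ \frac{\delta_s(F)^2}{\sigma^2V_k},\\
\mathcal R(s,k,q)&:=\sup_{\X}\ \inf_F\ \sup_{\beta^0\in\B_s}\frac{\E\{F(Y)-\beta_j^0\}^2}{\sigma^2V_k}.
\end{align*}
The outer suprema range over all $n$ and all designs with $q$ controls and $V_k<\infty$. The infima range over Borel functions, which may depend on $\X$, $\sigma$ and $s$. The proof of the next result is also in the Appendix.

\begin{thm}
\label{Thm:Sharp}
\begin{enumerate}
\item[(a)] If $k\to\infty$, $k=o(q)$ and $1\le s\le k^{1/2}$, then
\[
\mathcal D(s,k,q)\sim\frac{8s^2\log(q/k)}{k}.
\]
\item[(b)] If $q\to\infty$, $k\le q$, $1\le s=o(k)$ and $\log s=o(\log q)$, then
\[
\mathcal R(s,k,q)\sim\max\Bigl(1,\frac{2s^2\log q}{k}\Bigr).
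\]
\item[(c)] Let $1\le s\le q$ and $\psi:=s^2\log(1+q/s^2)$. The smallest $k\ge1$ with $\mathcal R(s,k,q)\le2$ lies between $\psi/72$ and $\lceil24\psi\rceil$.
\end{enumerate}
\end{thm}

Part (a) answers our question. In its range, which includes polynomial growth of $q$, the defect can be made negligible on every design, at variance $\sigma^2V_k$, if and only if $s^2\log(q/k)=o(k)$. The constant falls from $8$ to $2$ in (b) because the defect allows the shift to depend on the noise, whereas the risk does not. In the regime of (b), $2s^2\log q$ is asymptotically the fewest controls for which the least squares variance can always be matched.

Related quantities have appeared for well-conditioned designs. \citet{CCT2017} showed that $\psi$ is the minimax rate for the sum of a sparse vector of normal means, and the lower bound in (c) is theirs in substance. \citet{XH2025} treat general loadings in that model. For Gaussian designs with bounded spectrum and $s\lesssim n^{1/2}/\log p$, \citet{XH2026} show that the testing rate for a linear functional is determined, up to logarithmic factors, by its $s^2\log p$ largest loadings. \citet{vdG2019} showed that the de-biased Lasso can have smaller asymptotic variance than the inverse information of the full model.

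For arbitrary designs, \citet{AKK2020} give finite-sample optimality results over convex parameter spaces. Sparsity can be handled by the theory for finite unions of convex sets \citep{CL2004,JN2018}, but this loses the logarithm of the number of sets, and yields a risk of order $\sigma^2V_{2s}\,s\log(eq/s)$. Theorem~\ref{Thm:Sharp} shows that, measured against $V_k$ and in the regimes of (a) and (b), no design is harder than the sum of independent means, even in the leading constant.

On well-conditioned designs, the benchmark $V_k$ is also appropriate for each design separately.

\begin{prop}
\label{Prop:Each}
Suppose that $V_k<\infty$ and that, for some $\phi>0$, we have $\|\Z h\|_2^2\ge\phi^2\sum_ih_i^2\|Z_i\|_2^2$ whenever $\|h\|_0\le k$. Then every estimator $F$ satisfies
\[
\sigma V_k^{1/2}\le\{\Var F(\epsilon)\}^{1/2}+\tfrac12(1+k/\phi^2)^{1/2}\,\delta_1(F).
\]
\end{prop}
\begin{proof}
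We may assume that the right-hand side is finite. Let $c:=\sigma^{-2}\E\{\epsilon F(\epsilon)\}$, so that $\sigma^2\|c\|_2^2\le\Var F(\epsilon)$ by Bessel's inequality. Take $\beta\in\B_1$ such that $v:=\X\beta$ has unit length. The reflection $\epsilon':=\epsilon-2(v^T\epsilon)v$ has the same distribution as $\epsilon$, and
\[
|F(\epsilon')-F(\epsilon)+2\beta_jv^T\epsilon|\le D_1(F;\epsilon).
\]
Multiply the expression inside the modulus by $v^T\epsilon=-v^T\epsilon'$ and take expectations. This gives $2\sigma^2|\beta_j-c^Tv|\le\sigma\delta_1(F)$, so
\begin{equation}
\label{Eq:Balance}
|\beta_j-c^T\X\beta|\le\frac{\delta_1(F)}{2\sigma}\|\X\beta\|_2\qquad\text{for all }\beta\in\B_1.
\end{equation}
(If $\X\beta=0$, then $\beta_j=0$ because $V_1<\infty$.)

Now choose $\beta\in\B_k$ with $\|\X\beta\|_2=1$ and $\beta_j=V_k^{1/2}$. It is a sum of at most $k+1$ elements of $\B_1$, whose images under $\X$ are $P_G\X\beta$ and the vectors $\beta_iZ_i$ for $i\notin G$. The lengths of these images sum to at most
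\[
\|P_G\X\beta\|_2+k^{1/2}\phi^{-1}\|\Z\beta_{-G}\|_2\le(1+k/\phi^2)^{1/2}.
\]
Summing~\eqref{Eq:Balance} over these elements and using $c^T\X\beta\le\|c\|_2$ gives the result.
\end{proof}

Thus, when $\phi$ is bounded away from zero, any fixed proportional reduction of the variance below $\sigma^2V_k$ forces a defect of order at least $k^{-1/2}$ standard errors. Theorem~\ref{Thm:Main} attains $\sigma^2V_k$ with a defect that exceeds this order by a factor of at most $\log^{1/2}(eq/k)$.

Two questions remain open. The estimator~\eqref{Eq:F} requires a search over subsets, and we do not know whether its guarantees can be achieved in polynomial time without conditions on the controls. Nor have we found the leading constant of $\mathcal R$ when $s$ grows as a power of $q$; there, (c) locates the critical model size only up to a constant factor.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
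\setcounter{equation}{0}

We use two standard facts \citep[e.g.][]{BLM2013}. If $g$ is $K$-Lipschitz, then $\Var g(\epsilon)\le\sigma^2K^2$ (the Gaussian Poincar\'e inequality). Also, for $z\ge0$, $g(\epsilon)$ exceeds its median by more than $\sigma Kz$ with probability at most $1-\Phi(z)$ (Gaussian isoperimetry).

We also need a maximal inequality. Suppose that $\E e^{v^T\xi}\le e^{\nu^2\|v\|_2^2/2}$ for all $v$, and that $\Pi_1,\ldots,\Pi_M$ are orthogonal projections of rank at most $d$. Then
\begin{equation}
\label{Eq:Max}
\E\max_i\|\Pi_i\xi\|_2^2\le\nu^2\bigl(\sqrt d+\sqrt{2\log M}\bigr)^2.
\end{equation}
Indeed, for $0<t<1$ and an independent $\zeta\sim N_n(0,I)$,
\[
\E e^{t\|\Pi_i\xi\|_2^2/(2\nu^2)}=\E e^{t^{1/2}\zeta^T\Pi_i\xi/\nu}\le\E e^{t\|\Pi_i\zeta\|_2^2/2}\le(1-t)^{-d/2}.
\]
By Jensen's inequality and $-\log(1-t)\le t/(1-t)$, the left-hand side of~\eqref{Eq:Max} is at most $\nu^2\{2t^{-1}\log M+d/(1-t)\}$. Minimising over $t$ proves the claim.

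\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
\emph{The linear correction.} A statistic $c^TY$ is unbiased for $\beta_j$ in the model $G\cup T$ if and only if $c=w-c'$, where $P_Gc'=0$ and $\Z_T^Tc'=\theta_T$. For $|T|\le k$ such a $c'$ exists, since $V_k<\infty$. The shortest one, $w_T$, lies in the column space of $\Z_T$, and $\theta^Th=w_T^T\Z h$ for all $h$ supported on $T$. By the Gauss--Markov theorem, $V_0=\|w\|_2^2$ and
\begin{equation}
\label{Eq:V}
V_k-V_0=\max_{|T|=k}\|w_T\|_2^2=\|\theta\|_{(k)}^2.
\end{equation}
Let $\Omega$ be the minimum of~\eqref{Eq:u} if $m\ge2$, and let $\Omega:=L^2$ if $m=1$. We claim that
\begin{equation}
\label{Eq:Omega}
P_Gu=0\qquad\text{and}\qquad\Omega\le V_k-V_0.
\end{equation}
For $m=1$ this follows from~\eqref{Eq:V}. For $m\ge2$ we use Maurey's sampling argument \citep{Pisier1981}. For $|T|=d$, put $\rho_T:=w_T-Q_Tu$, so that $L=\max_T\|\rho_T\|_2$. The criterion~\eqref{Eq:u} is a finite maximum of smooth convex functions. Its optimality condition therefore provides a random set $T$ such that
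\[
\|\rho_T\|_2=L\ \text{ almost surely},\qquad\E\rho_T=\frac{u}{m-1}.
\]
In particular, $P_Gu=0$. Write $\rho_T=\Z h_T$ with $h_T$ supported on $T$, and note that $\theta^Th_T=w_T^T\rho_T=L^2+u^T\rho_T$. Let $h$ be the sum of $m$ independent copies of $h_T$. Then $\|h\|_0\le k$, and
\[
\E\,\theta^Th=mL^2+\frac{m}{m-1}\|u\|_2^2=\Omega,\qquad
\E\|\Z h\|_2^2=mL^2+m(m-1)\|\E\rho_T\|_2^2=\Omega.
\]
Hence $\Omega\le\|\theta\|_{(k)}\E\|\Z h\|_2\le\|\theta\|_{(k)}\Omega^{1/2}$, which proves~\eqref{Eq:Omega}.

\emph{Part (a).} The function $N$ is a seminorm with $N(y)\le\|(I-P_G)y\|_2$. If $\|h\|_0\le d$, then $N(\Z h)=\|\Z h\|_2$, so
\begin{equation}
\label{Eq:Cap}
a^Th-LN(y-\Z h)\le LN(\Z h)-LN(y-\Z h)\le LN(y).
\end{equation}
Thus $U_t$ is finite for $t\le d$. It is positively homogeneous, and $|U_t(y)-U_t(y')|\le LN(y-y')$. Since $\hat F$ is odd, it is homogeneous. Moreover,
\[
|\hat F(y)-\hat F(y')|\le\|w\|_2\|P_G(y-y')\|_2+(\|u\|_2+L)\|(I-P_G)(y-y')\|_2.
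\]
By two applications of Cauchy--Schwarz, the squared Lipschitz constant of $\hat F$ is at most
\begin{equation}
\label{Eq:Lip}
V_0+(\|u\|_2+L)^2\le V_0+\Omega\le V_k.
\end{equation}

\emph{Part (b).} For $\|b\|_0\le r$ and $r\le t\le d-r$, define
\[
W_t(b,y):=U_t(\Z b+y)-a^Tb=\sup_{h:\,\|b+h\|_0\le t}\bigl\{a^Th-LN(y-\Z h)\bigr\}.
\]
The vector $h=0$ is feasible, and every feasible $h$ has $\|h\|_0\le t+r\le d$. So~\eqref{Eq:Cap} gives
\begin{equation}
\label{Eq:Range}
|W_t(b,y)|\le LN(y).
\end{equation}
Now let $\|b'\|_0\le r$ and $\|b-b'\|_0\le s$. The objective does not involve $b$, and $\|b+h\|_0\le t$ implies $\|b'+h\|_0\le t+s$. Therefore
\[
W_t(b,y)\le W_{t+s}(b',y)\qquad\text{for }r\le t\le d-r-s.
\]
Let $\bar W:=J^{-1}\sum_{t=r}^{d-r}W_t$. The last display pairs off all but $\min(s,J)$ terms of $\bar W(b,y)$ with terms of $\bar W(b',y)$. Applying~\eqref{Eq:Range} to the unpaired terms, and then exchanging $b$ and $b'$, we obtain
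\begin{equation}
\label{Eq:Tel}
|\bar W(b,y)-\bar W(b',y)|\le\frac{2sLN(y)}{J}.
\end{equation}
For $\beta\in\B_s$, put $b:=\beta_{-G}$. Then $(w-u)^T\X\beta=\beta_j+a^Tb$ and $(I-P_G)\X\beta=\Z b$, so
\[
\hat F(\X\beta+y)-\beta_j=(w-u)^Ty-\tfrac12\{\bar W(b,y)-\bar W(-b,-y)\}.
\]
Subtract the same identity with $\beta=0$, and use~\eqref{Eq:Tel} with $b'=0$. This bounds the left-hand side of~\eqref{Eq:Equi} by $2sLN(y)/J$. Averaging the identity over $y$ and $-y$ instead, we see that the left-hand side of~\eqref{Eq:Even} equals
\begin{equation}
\label{Eq:EvenL}
\tfrac14\bigl|\bar W(b,y)-\bar W(-b,y)+\bar W(b,-y)-\bar W(-b,-y)\bigr|\le\frac{sLN(y)}{J}.
\end{equation}
Here we used~\eqref{Eq:Tel} with $b'=-b$, which is allowed because $\|2b\|_0\le s$. Since $mL^2\le V_k-V_0$, both inequalities in (b) follow.

\emph{Part (c).} The variance bound follows from (a) and the Poincar\'e inequality. By~\eqref{Eq:Max} and $\binom qd\le(eq/d)^d$, we have $s^2\E N(\epsilon)^2/J^2\le\sigma^2m\gamma$, which gives the bound on the defect. The odd and even parts of the error, as functions of $\epsilon$, are orthogonal. The odd part has mean zero and satisfies the Lipschitz bound in~\eqref{Eq:Lip}, while the even part is bounded in~\eqref{Eq:EvenL}. Hence
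\[
\sigma^{-2}\E\{\hat F(Y)-\beta_j^0\}^2-V_0\le(\|u\|_2+L)^2+\gamma mL^2=\|Av\|_2^2,
\]
where
\[
A:=\begin{pmatrix}\sqrt{1-1/m}&\sqrt{1/m}\\0&\sqrt\gamma\end{pmatrix},\qquad
v:=\begin{pmatrix}\sqrt{m/(m-1)}\,\|u\|_2\\ \sqrt m\,L\end{pmatrix},
\]
and the first entry of $v$ is read as zero if $m=1$. Now $\|v\|_2^2=\Omega\le V_k-V_0$. The matrix $AA^T$ has diagonal entries $1$ and $\gamma$ and off-diagonal entries $\sqrt{\gamma/m}$, so its largest eigenvalue is at most $\max(1,\gamma)+\sqrt{\gamma/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
\emph{Upper bounds.} We apply Theorem~\ref{Thm:Main}(c) with $r=s$. For (a), take $m=1$ and $d=k$. Then $J\sim k$, and $\mathcal D\le4\gamma\sim8s^2\log(q/k)/k$.

For (b), take $m=\lfloor\sqrt{k/s}\rfloor$ and $d=\lfloor k/m\rfloor$. Then $m\to\infty$, $J\sim d$ and $md\sim k$, so $\gamma\le\{2+o(1)\}s^2(\log q)/k$. The bound follows since $\mathcal R\le(1+m^{-1/2})\max(1,\gamma)$.

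For (c), let $k=\lceil24\psi\rceil$. If $k\ge q$, it suffices to note that least squares gives $\mathcal R(s,q,q)\le1$. If $k<q$, then $q>s^2$, since otherwise $\psi\ge q\log2$. Hence $k\ge24s^2\log2\ge16s^2$. With $m=1$ and $d=k$ we have $J\ge k/2$, so
\[
\gamma\le\frac{4(1+\sqrt2)^2s^2\log(eq/k)}{k}\le\frac{24\psi}{k}\le1,
\]
and $\mathcal R\le2$.

\emph{Lower bounds.} Take $\sigma=1$ and $n=p$, and let $e_1,\ldots,e_p$ be the standard basis. Set $X_i:=e_i$ for $i\in G$ and $X_i:=e_i-e_j$ for $i\notin G$. By~\eqref{Eq:V}, $V_k=k+1$. Every $v\in\R^p$ supported on at most $s$ controls equals $\X\beta$ for some $\beta\in\B_s$ with $\beta_j=\sum_iv_i$. Choose disjoint sets of controls $C_1,\ldots,C_s$, each of size $\kappa:=\lfloor q/s\rfloor\ge q/(2s)$. Call a set with one element from each $C_l$ a transversal.

For (a), let $K:=k\log(q/k)$, and define $\mu$ by $s\kappa\{1-\Phi(\mu)\}=K$. Then $s^2/K\to0$ and $\mu^2\sim2\log(q/k)$. The variables
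\[
\Lambda_\pm:=\prod_{l=1}^s\frac sK\bigl|\{i\in C_l:\pm\epsilon_i\ge\mu\}\bigr|
\]
have mean $1$ and second moment at most $(1+s/K)^s\le e^{s^2/K}$. Let $F$ satisfy $\Var F(\epsilon)\le k+1$ and $\delta_s(F)<\infty$. Reversing the signs of $\epsilon$ on a transversal $H$ preserves its distribution. If $\max_{i\in H}\epsilon_i\le-\mu$, this reversal adds a vector $\X\beta$ with $\beta\in\B_s$ and $\beta_j\ge2s\mu$. Therefore
\[
\E\bigl[F(\epsilon)\mathbf 1\{\min_{i\in H}\epsilon_i\ge\mu\}\bigr]
\ge\E\bigl[\{F(\epsilon)+2s\mu-D_s(F;\epsilon)\}\mathbf 1\{\max_{i\in H}\epsilon_i\le-\mu\}\bigr].
\]
Summing over transversals and multiplying by $(s/K)^s$ gives
\[
\E\{D_s(F;\epsilon)\Lambda_-\}\ge2s\mu-\E\{F(\epsilon)(\Lambda_+-\Lambda_-)\}.
\]
By Cauchy--Schwarz,
\[
e^{s^2/(2K)}\delta_s(F)\ge2s\mu-2\{(k+1)(e^{s^2/K}-1)\}^{1/2}=2s\mu-o(s).
\]
Thus $\delta_s(F)^2/V_k\ge\{8+o(1)\}s^2\log(q/k)/k$, uniformly in $F$.

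For (b) and (c), let $P_\pm$ be the distribution of $\epsilon\pm\mu\sum_{i\in H}e_i$, where $H$ is an independent uniform transversal and $\mu>0$ is to be chosen. Let $P_0$ be the distribution of $\epsilon$. Under $P_\pm$ the target is $\pm s\mu$, so every estimator has maximal risk at least
\begin{equation}
\label{Eq:LeCam}
s^2\mu^2\int\min(dP_+,dP_-)\ge s^2\mu^2\{1-2\,\mathrm{TV}(P_+,P_0)\}.
\end{equation}
The density $dP_+/dP_0$ is a product of $s$ independent copies of $\Lambda:=\kappa^{-1}\sum_{i\in C_1}e^{\mu\epsilon_i-\mu^2/2}$.

For (c), take $\mu^2:=\log\{1+\kappa/(4s)\}\ge\frac18\log(1+q/s^2)$. Then
\[
4\,\mathrm{TV}(P_+,P_0)^2\le(\E\Lambda^2)^s-1=\Bigl(1+\frac1{4s}\Bigr)^s-1\le e^{1/4}-1.
\]
So~\eqref{Eq:LeCam} is at least $\psi/18$, and $\mathcal R\ge\psi/(36k)$. Hence $\mathcal R\le2$ requires $k\ge\psi/72$.

For (b), fix $\eta\in(0,1)$, and put $t:=\sqrt{2\log\kappa}$ and $\mu:=(1-\eta)t$. Form $\tilde\Lambda$ from $\Lambda$ by deleting the terms with $\epsilon_i>t$. Then
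\[
1-\E\tilde\Lambda=1-\Phi(t-\mu)\le\kappa^{-\eta^2},\qquad
\Var\tilde\Lambda\le\kappa^{-1}e^{\mu t-\mu^2/2}=\kappa^{-\eta^2}.
\]
Since $\log s=o(\log\kappa)$, subadditivity of total variation over products gives
\[
\mathrm{TV}(P_+,P_0)\le s\,\E(1-\Lambda)_+\le s\,\E(1-\tilde\Lambda)_+\le2s\kappa^{-\eta^2/2}\to0.
\]
As $\eta$ is arbitrary, \eqref{Eq:LeCam} yields $\mathcal R\ge\{2+o(1)\}s^2(\log q)/k$. Finally, $\mathcal R\ge1$, because the design $\X=I$ has $V_k=1$ and $\beta_j^0$ is then an unrestricted normal mean.
\end{proof}

\end{document}
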